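# The optimal penalty constant of a convex loss in the bilinear factorization of semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program $\min_{Z\succeq0}f(Z)$ becomes biconvex when $Z$ is written as the symmetrized product of two $n\times r$ factors $X,Y$ and the penalty $\frac\gamma2\|X-Y\|_F^2$ is added. Hu proved that $X=Y$ at stationary points once $\gamma$ exceeds a quarter of the gap between a smoothness constant and a convexity constant. We replace this gap by a constant $\delta_r$, which measures how far the Schur complements of the Hessian are from preserving the semidefinite cone. If $f$ has an unconstrained minimizer $A\succeq0$, then $\gamma>\frac12\delta_r\|A\|_F$ suffices. For each loss and each rank, $\delta_r$ is the best constant in the underlying inequality over all recentrings of that loss. For quadratic losses with a given Hessian, we find the least penalty that works for all $A\succeq0$ on a given sublevel set. We then determine when no bound on $\gamma$ is needed at any rank, for all invertible Hessians and all systems of rank-one measurements. In the invertible case, this happens exactly when the inverse Hessian maps each nonzero $xx^\top$ to a matrix with one positive eigenvalue. We apply the results to Gaussian quadratic measurements and to maximum variance unfolding.

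## 1 Introduction

We study the semidefinite program (SDP)
$$\min_{Z\succeq 0} f(Z),\tag{1}$$
where $f$ is a smooth convex function on the symmetric $n\times n$ matrices. Kernel learning, metric learning and dimensionality reduction lead to such problems, often with a low-rank solution. The method of [Burer and Monteiro, 2003] removes the positive semidefinite (PSD) constraint by solving
$$\min_{X\in\mathbb R^{n\times r}}\hat f(X)=f(XX^\top).\tag{2}$$

[Hu, 2018] uses two factors and the penalty $\frac\gamma2\|X-Y\|_F^2$, which makes the problem convex in each factor. The main theorem of that paper assumes that $\hat f$ is $\hat L$-smooth and that the two-factor loss is $\hat\sigma$-strongly convex in each factor. It concludes that every stationary point has $X=Y$ when $\gamma>\frac14(\hat L-\hat\sigma)_+$.

We ask how small $\gamma$ can be for a given model. The answer is not determined by the eigenvalues of the Hessian. It depends on how the Hessian acts on the faces of the PSD cone.

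### 1.1 Related Work

Exactness of the quadratic penalty was shown for symmetric nonnegative factorization in [Zhu et al., 2018] and for more general regularized models in [Yang et al., 2026]. The same splitting underlies the SDP solver of [Han et al., 2026].

The closest work is [Hu, 2026a], a later version of [Hu, 2018]. Besides spectral tests at a given pair $(X,Y)$, it proves two results that we compare with.

1. If $f\ge0$ is convex and $L$-smooth, then $\gamma>\sqrt{L\epsilon/2}$ forces $X=Y$ at stationary points with objective value at most $\epsilon$.
2. For least squares with a binary observation mask, every $\gamma>0$ works for every PSD target exactly when the observed entries form disjoint full principal blocks.

The symmetrized product and the stationarity equations (4) below appear in [Hu, 2026b]. That paper also transfers second-order points between the two factorizations, for a LogDet model with a uniform gradient bound.

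Our tools have several antecedents. Operator Schur complements are treated in [Anderson and Trapp, 1975]. Our positivity argument is modelled on the inverse positivity of M-matrices [Berman and Plemmons, 1994]. One-positive-eigenvalue conditions occur in the McCullough–Quiggin theorem [Agler and McCarthy, 2000] and in [Brändén and Huh, 2020], from which we borrow the word *Lorentzian*. Structured inverse Hessians are used to study the landscape of (2) in [Criscitiello et al., 2025; Criscitiello, 2026].

### 1.2 Notation

Throughout, $n\ge2$, $r\ge1$ and $(\cdot)_+=\max\{\cdot,0\}$. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. $\operatorname{Diag}(Z)$ is the diagonal part of $Z$.

For a subspace $E\subseteq\mathbb R^n$, $P_E$ is the orthogonal projector, $Z_E=P_EZP_E$, and $\mathbb S(E)$ is the space of symmetric matrices with range in $E$. A matrix is (semi)definite *on* $E$ if its quadratic form restricted to $E$ is.

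The letters $\mathcal H,\mathcal K,\mathcal M$ denote self-adjoint operators on symmetric matrices. They are ordered by their quadratic forms, $\|\cdot\|$ is their operator norm, and $\mathcal I$ is the identity.

## 2 Problem Formulation

### 2.1 Motivation

In an alternating method, a large $\gamma$ keeps the updated factor close to the fixed one, so a small valid penalty is desirable. The bound of [Hu, 2018] has two limitations in this respect.

First, if $f$ is quadratic with nonzero Hessian, then $\hat f$ is quartic. No finite global $\hat L$ exists, and the bound applies only on bounded regions.

Second, curvature constants lose essential information. Take $n=2$ and
$$f(Z)=\tfrac12\|Z-A\|_F^2+\tfrac12\langle C,Z-A\rangle^2,\qquad A=\operatorname{diag}(a,0),\quad C=\operatorname{diag}(1,\pm1),$$
with $a>0$. Both signs give the Hessian eigenvalues $1,1,3$. With the minus sign, $X=-Y=\sqrt{a/2-\gamma}\,e_2$ is a stationary point of (3) below whenever $\gamma<a/2$. With the plus sign, Theorem 3 shows that every $\gamma>0$ forces $X=Y$.

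### 2.2 Problem Formulation

For $\gamma>0$ we consider the biconvex problem
$$\min_{X,Y\in\mathbb R^{n\times r}}F(X,Y;\gamma)=f\big(\tfrac12(XY^\top+YX^\top)\big)+\tfrac\gamma2\|X-Y\|_F^2.\tag{3}$$
This is the formulation of [Hu, 2018], with $f$ extended to square matrices through their symmetric part. The extension is always available, and it keeps both subproblems quadratic when $f$ is quadratic. We call $\gamma$ **exact** at rank $r$ if every stationary point of (3) has $X=Y$.

Put $U=(X+Y)/2$, $V=(X-Y)/2$, $Z=UU^\top-VV^\top$ and $G=\nabla f(Z)$. Then $F=f(Z)+2\gamma\|V\|_F^2$, and stationarity means
$$GU=0,\qquad GV=2\gamma V.\tag{4}$$

### 2.3 Contributions

1. We prove a penalty bound that covers all stationary points, and we show that its constant $\delta_r$ is optimal for each loss and rank (Theorems 1 and 2(i)).
2. For every quadratic model with PSD targets, we replace $\sqrt L$ in the sublevel bound of [Hu, 2026a] by the exact constant (Theorem 2(ii)).
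3. We classify the invertible Hessians and the rank-one measurement systems for which the bound vanishes at all ranks (Theorem 3). They include an open set of Hessians, and the sufficient condition also covers nonquadratic losses. For invertible Hessians, a second eigenvalue controls the constant from both sides (Theorem 4).

## 3 Proposed Bound

### 3.1 Positivity Defect

**Assumption 1.** The function $f$ is convex and $C^2$ on $\mathbb S^n$. It attains its minimum over $\mathbb S^n$ at a matrix $A$, and the kernel of $\nabla^2f(Z)$ does not depend on $Z$.

The kernel condition holds for every quadratic. It also holds for any loss of linear measurements whose Hessian in the measurements is positive definite. We write $L=\sup_Z\|\nabla^2f(Z)\|$, and $\sigma\ge0$ for the largest constant with $\nabla^2f\succeq\sigma\mathcal I$. We use the convention $\infty\cdot0=0$.

**Definition 1.** For $\mathcal H\succeq0$ and a subspace $E$, the *Schur complement* $\mathcal H^E$ is the self-adjoint operator on $\mathbb S(E)$ given by
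$$\langle B,\mathcal H^EB\rangle=\min\{\langle R,\mathcal HR\rangle: R_E=B\}.$$

**Definition 2.** Let $E$ range over subspaces of codimension at most $r$, and $B$ over PSD matrices in $\mathbb S(E)$. The *positivity defects* of $\mathcal H$ are
$$\delta_r(\mathcal H)=\sup_{E,\ \|B\|_F\le1}\lambda_1(-\mathcal H^EB),\qquad \theta_r(\mathcal H)=\sup_{E,\ \langle B,\mathcal H^EB\rangle\le1}\lambda_1(-\mathcal H^EB).$$
For a loss, $\delta_r(f)=\sup_Z\delta_r(\nabla^2f(Z))$.

Both defects are nonnegative and nondecreasing in $r$. Each vanishes exactly when all these $\mathcal H^E$ map PSD matrices to PSD matrices. Subspaces of dimension at most one contribute nothing, so $\delta_r=\delta_n$ for $r\ge n-2$.

**Proposition 1.** If $\mathcal M\succeq0$, $\delta_r(\mathcal M)=0$ and $a\mathcal M\preceq\mathcal H\preceq b\mathcal M$ with $0\le a\le b$, then $\delta_r(\mathcal H)\le\frac12(b-a)\|\mathcal M\|$. If $\sigma\mathcal I\preceq\mathcal H\preceq L\mathcal I$, then
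$$\delta_r(\mathcal H)\le\tfrac12(L-\sigma),\qquad\theta_r(\mathcal H)\le\sqrt L-\sqrt\sigma .$$

### 3.2 The Theoretical Bound

**Theorem 1.** Under Assumption 1, write $A=A_1-A_2$ with $A_1,A_2\succeq0$. If $(X,Y)$ is a stationary point of (3) with $X\ne Y$, and $E=\ker(X+Y)^\top$, then
$$2\gamma\le\delta_r(f)\|(A_1)_E\|_F+L\|(A_2)_E\|_F.\tag{5}$$
Consequently $\gamma$ is exact at rank $r$ whenever
$$\gamma>\tfrac12\big(\delta_r(f)\|A_1\|_F+L\|A_2\|_F\big).\tag{6}$$

**Corollary 1.** Under (6), the stationary points of (3) are exactly the pairs $(U,U)$ with $U$ stationary for (2). The same correspondence holds for local minimizers.

**Remark 1.** For $A\succeq0$ and $A_2=0$, the right side of (6) is at most $\frac14(L-\sigma)\|A\|_F$. This has the form of the bound in [Hu, 2018], but with the constants of $f$ itself, which are finite for quadratic losses. Section 4 gives losses with $\delta_r=0$ and $L/\sigma$ arbitrarily large.

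A *recentring* of $f$ is a loss $Z\mapsto f(Z-A'+Z_0)-\langle\nabla f(Z_0),Z\rangle$. It has the same set of Hessians as $f$ and is minimized at $A'$. The recentrings of a quadratic with Hessian $\mathcal H$ are, up to constants, the losses
$$q_A(Z)=\tfrac12\langle Z-A,\mathcal H(Z-A)\rangle .$$

**Theorem 2.** Fix any rank $r$.

(i) Let $f$ satisfy Assumption 1 and let $0\le c<\delta_r(f)$. There are $\gamma>0$ and a recentring of $f$ with minimizer $A'\succ0$ for which (3) has a stationary point with $X\ne Y$ and $2\gamma>c\|A'_E\|_F$, where $E=\ker(X+Y)^\top$. Thus $\delta_r(f)$ cannot be lowered in (5).

(ii) Let $\mathcal H\succeq0$ and $\gamma,\epsilon>0$. If
$$\gamma\ge\theta_r(\mathcal H)\sqrt{\epsilon/2},\tag{7}$$
then for every loss $q_A$ with $A\succeq0$, each stationary point with $F\le\epsilon$ has $X=Y$. If (7) fails, this conclusion fails for some $A\succ0$.

**Remark 2.** By (4) and convexity, every stationary point satisfies $F=f(Z)-\langle G,Z\rangle\le f(0)$. So any $\epsilon\ge q_A(0)$ covers all stationary points. For a descent method started at $X_0=Y_0$, one can take $\epsilon=\hat f(X_0)$.

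### 3.3 When the Bound Vanishes

**Definition 3.** Let $\mathcal H\succeq0$ have range $\mathcal R$, and let $\mathcal K$ be its inverse on $\mathcal R$. We call $\mathcal H$ *Lorentzian* if:

(a) $\mathcal R=\mathbb S(E_1)\oplus\cdots\oplus\mathbb S(E_k)$ for linearly independent subspaces $E_j\subseteq\mathbb R^n$;

(b) for every $j$ and every nonzero $x\in E_j$, the compressions $S_{E_1},\dots,S_{E_k}$ of $S=\mathcal K(xx^\top)$ have exactly one positive eigenvalue in total.

There is always at least one such eigenvalue, because $x^\top Sx>0$. For invertible $\mathcal H$, the definition says that $\mathcal H^{-1}(xx^\top)$ has exactly one positive eigenvalue for every $x\neq0$.

**Theorem 3.** Let $\mathcal H\succeq0$.

(i) If $\mathcal H$ is Lorentzian, then $\delta_r(\mathcal H)=0$ for all $r$. Hence, if $f$ satisfies Assumption 1 with $A\succeq0$ and all its Hessians are Lorentzian, every $\gamma>0$ is exact at every rank.

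(ii) Suppose that the range of $\mathcal H$ is spanned by rank-one matrices, that $\mathcal H$ is not Lorentzian, and that $r\ge n-2$. Then for every $\gamma>0$ there is $A\succ0$ such that $\gamma$ is not exact for $q_A$.

The range hypothesis in (ii) holds for every invertible $\mathcal H$ and for every loss $\sum_i(a_i^\top Za_i-b_i)^2$.

For a nonquadratic example of (i), take $f(Z)=\frac12\|Z-A\|_F^2+\psi(\langle C,Z-A\rangle)$, where $A,C\succeq0$ and $\psi$ is convex and $C^2$ with $\psi'(0)=0$. Each inverse Hessian maps $xx^\top$ to $xx^\top-c\,(x^\top Cx)C$ for some $c\ge0$, so each Hessian is Lorentzian. This includes $\psi=\cosh$, for which $L=\infty$ when $C\ne0$.

For invertible Hessians, the classification has a quantitative form.

**Theorem 4.** Let $\sigma\mathcal I\preceq\mathcal H\preceq L\mathcal I$ with $\sigma>0$, and put $\eta=\max_{\|x\|=1}\big(\lambda_2(\mathcal H^{-1}(xx^\top))\big)_+$. Then
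$$\delta_r(\mathcal H)\le nL^2\eta\quad\text{for all }r,\qquad\delta_r(\mathcal H)\ge\frac{\sigma^5}{3L^3}\,\eta\quad\text{for }r\ge n-2 .$$

## 4 Applications

### 4.1 Gaussian quadratic measurements

In phase retrieval and covariance sketching, a PSD matrix $A$ is observed through the numbers $a_i^\top Aa_i$. Let $a_1,a_2,\ldots$ be independent standard Gaussian vectors, and let
$$f(Z)=\frac1{2m}\sum_{i=1}^m\big(a_i^\top(Z-A)a_i\big)^2 .$$

**Proposition 2.** Fix $n$. The following hold with probability one.

(i) For $m\le n$, and again for all sufficiently large $m$, every $\gamma>0$ is exact for every $A\succeq0$ and every $r$.

(ii) For $n<m<n(n+1)/2$ and $r\ge n-2$, no $\gamma$ is exact for all $A\succeq0$.

The bound thus vanishes for large $m$, although $L/\sigma\to(n+2)/2$.

### 4.2 CMVU: colored maximum variance unfolding

This model [Song et al., 2008] is one of the applications in [Hu, 2018]. Let $\mathcal N$ be a neighbor graph on $n$ data points, and let $d_{ij}$ be their squared Euclidean distances. Let $C\succeq0$ be the centered label kernel, so $C\mathbf 1=0$. For $\lambda\ge0$ the loss is
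$$f(Z)=\frac12\sum_{\{i,j\}\in\mathcal N}(Z_{ii}+Z_{jj}-2Z_{ij}-d_{ij})^2-\lambda\langle C,Z\rangle .$$
A *block graph* is a graph whose biconnected components are all complete. Forests and complete graphs are examples.

**Proposition 3.** Fix any rank $r$.

(i) Let $\lambda=0$. If $\mathcal N$ is a block graph, every $\gamma>0$ is exact for all data points. Otherwise, every $\gamma>0$ fails to be exact for some data points in $\mathbb R^n$.

(ii) If $\mathcal N$ is complete, every $\gamma>\frac12\lambda n\|\operatorname{Diag}(C)\|_F$ is exact, whatever the data points are.

## 5 Conclusion

The penalty needed by the bilinear factorization is governed by the positivity defect of the Hessian. The defect is at most half the gap $L-\sigma$, and it vanishes for Lorentzian Hessians regardless of their conditioning.

Our optimality statements fix the curvature and let the PSD target vary. They do not give the least penalty for a single target, and we do not claim that the term $L\|A_2\|_F$ is sharp. The upper bounds are proved for the symmetrized product in (3).

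We leave open the efficient computation of the defects, and the classification of singular Hessians whose range is not spanned by rank-one matrices. New cases occur there: $\mathcal HZ=\operatorname{tr}(Z)I$ has zero defect but violates Definition 3(a).

## A PROOFS

We use two standard properties of Schur complements. The first is the optimality condition of the quadratic program in Definition 1, and the second is immediate from that definition.

**(S1)** For every $B\in\mathbb S(E)$ there is $R$ with $R_E=B$ and $\mathcal HR\in\mathbb S(E)$. Whenever $\mathcal HR\in\mathbb S(E)$, we have $\mathcal HR=\mathcal H^ER_E$.

**(S2)** The map $\mathcal H\mapsto\mathcal H^E$ is positively homogeneous and order preserving, and $\mathcal I^E=\mathcal I$.

### A.1 Proof of Proposition 1

*Proof.* Fix $E$ and $B\succeq0$ as in Definition 2. By (S2), $\mathcal D=\frac{a+b}2\mathcal M^E-\mathcal H^E$ lies between $\pm\frac{b-a}2\mathcal M^E$, so $\|\mathcal D\|\le\frac{b-a}2\|\mathcal M\|$. Since $\mathcal M^EB\succeq0$, we have $-\mathcal H^EB\preceq\mathcal DB$. This proves the first claim, and $\mathcal M=\mathcal I$ gives $\delta_r\le\frac12(L-\sigma)$.

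Similarly, $-\mathcal H^EB\preceq(\sqrt{L\sigma}\,\mathcal I-\mathcal H^E)B$. Every eigenvalue $t$ of $\mathcal H^E$ lies in $[\sigma,L]$, so
$$(\sqrt{L\sigma}-t)^2-(\sqrt L-\sqrt\sigma)^2t=(t-L)(t-\sigma)\le0 .$$
Hence $\|(\sqrt{L\sigma}\,\mathcal I-\mathcal H^E)B\|_F^2\le(\sqrt L-\sqrt\sigma)^2\langle B,\mathcal H^EB\rangle$, which bounds $\theta_r$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** Under Assumption 1, for each subspace $E$ there is a $C^1$ map $B\mapsto Z(B)$ on $\mathbb S(E)$ with $Z(B)_E=B$, such that $g(B)=\nabla f(Z(B))$ satisfies:

(a) $g(B)\in\mathbb S(E)$ and $Dg(B)=\big(\nabla^2f(Z(B))\big)^E$;

(b) if $\nabla f(Z)\in\mathbb S(E)$, then $g(Z_E)=\nabla f(Z)$ and $Dg(Z_E)=(\nabla^2f(Z))^E$.

*Proof.* Let $\mathcal R$ be the common range of the Hessians. Integrating the Hessian from $A$ shows that $\nabla f(Z)\in\mathcal R$ for all $Z$. So $f$ is invariant under translation by $\mathcal R^\perp$. On $\mathcal R$ it is strictly convex and has a minimizer, hence it is coercive there.

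Let $\mathcal T$ be a complement of $\mathbb S(E)^\perp\cap\mathcal R^\perp$ in $\mathbb S(E)^\perp$. Orthogonal projection onto $\mathcal R$ is injective on $\mathcal T$. Therefore $T\mapsto f(B+T)$ is coercive on $\mathcal T$ and has a positive definite Hessian. Its unique minimizer $T(B)$ is $C^1$ by the implicit function theorem. Put $Z(B)=B+T(B)$.

The matrix $g(B)$ is orthogonal to $\mathcal T$ and to $\mathcal R^\perp$, so it lies in $\mathbb S(E)$. Its derivative $\nabla^2f(Z(B))(\dot B+\dot T)$ then also lies in $\mathbb S(E)$, and (S1) gives (a).

For (b), write $Z=Z_E+T+N$ with $T\in\mathcal T$ and $N\in\mathcal R^\perp$. Since $\nabla f(Z)\perp\mathcal T$, we have $T=T(Z_E)$. Thus $Z=Z(Z_E)+N$, and $f$ has the same derivatives at $Z$ and $Z(Z_E)$. ∎

*Proof of Theorem 1.* Let $E$ be any subspace of codimension at most $r$, and take $g$ from Lemma 1. Since $\nabla f(A)=0$, we have $g(A_E)=0$. Therefore
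$$g(0)=\int_0^1\big(-Dg(tA_E)(A_1)_E+Dg(tA_E)(A_2)_E\big)\,dt .$$
Lemma 1(a), Definition 2 and (S2) give
$$\lambda_1(g(0))\le\delta_r(f)\|(A_1)_E\|_F+L\|(A_2)_E\|_F.\tag{8}$$

Now take $E=\ker U^\top$ at a stationary point. By (4), $G\in\mathbb S(E)$ and the columns of $V$ lie in $E$. Hence $Z_E=-VV^\top$ and $G=g(-VV^\top)$. The map $g$ is monotone because $Dg\succeq0$, so $\langle g(0)-G,VV^\top\rangle\ge0$. It follows that
$$2\gamma\|V\|_F^2=\langle G,VV^\top\rangle\le\lambda_1(g(0))\|V\|_F^2 .$$
If $V\neq0$, this and (8) give (5). Compression does not increase the Frobenius norm, so (6) excludes (5). ∎

### A.3 Proof of Corollary 1

*Proof.* For $V=0$, equations (4) reduce to $\nabla f(UU^\top)U=0$, which is stationarity for (2). With Theorem 1, this proves the first claim. A local minimizer of (3) is stationary, so it has the form $(U,U)$. Restricting to equal factors shows that $U$ is a local minimizer of (2).

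Conversely, let $U$ be a local minimizer of (2), and let $E=\ker U^\top$. Lemma 1(b) gives $\nabla f(UU^\top)=g(0)$. By (8), (6) and continuity, $\nabla f(U'U'^\top)\preceq2\gamma I$ for $U'$ near $U$. For such $U'$ and any $V$, convexity gives
$$F(U'+V,U'-V;\gamma)\ge\hat f(U')+\langle2\gamma I-\nabla f(U'U'^\top),VV^\top\rangle\ge\hat f(U).\qquad∎$$

### A.4 Proof of Theorem 2

**Lemma 2.** Let $h$ be differentiable on $\mathbb S^n$, let $E$ have codimension at most $r$, and let $R$ be positive definite on $E$. Suppose $G=\nabla h(-R)$ lies in $\mathbb S(E)$ and has the eigenvalue $2\gamma>0$. For every small $\tau>0$ there is $A\succ0$ such that (3), with the loss $h(Z-A)$, has a stationary point with
$$X\ne Y,\qquad\ker(X+Y)^\top=E,\qquad\|A_E\|_F\le\|R_E\|_F,\qquad F=h(-R)+2\gamma\tau .$$

*Proof.* Let $v\in E$ be a unit eigenvector for $2\gamma$. Choose $U,V\in\mathbb R^{n\times r}$ with $UU^\top=sP_{E^\perp}$ and $VV^\top=\tau vv^\top$, and set $A=UU^\top-VV^\top+R$.

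For small $\tau$, the matrix $A_E=R_E-\tau vv^\top$ is positive definite on $E$. Then $A\succ0$ for large $s$, and $0\preceq A_E\preceq R_E$ gives the norm bound. At $Z=UU^\top-VV^\top$ the gradient of the loss is $G$, and (4) holds. ∎

*Proof of Theorem 2.* (i) Choose $Z_0$, $E$ and $B\succeq0$ with $\lambda_1(-\mathcal H^EB)>c\|B\|_F$, where $\mathcal H=\nabla^2f(Z_0)$. After a small perturbation, $B$ is positive definite on $E$.

Apply Lemma 1 to $h(Z)=f(Z_0+Z)-\langle\nabla f(Z_0),Z\rangle$, which is minimized at $0$. Part (b) gives $g(0)=0$ and $Dg(0)=\mathcal H^E$. So for small $t>0$,
$$2\gamma:=\lambda_1(g(-tB))>c\,t\|B\|_F .$$
The matrix $R=-Z(-tB)$ has $R_E=tB$. Lemma 2 now gives the claim, since $h(Z-A')$ is a recentring of $f$ up to a constant.

(ii) At a stationary point, let $E=\ker U^\top$. By (4) and (S1), $G=-\mathcal H^EB$ with $B=A_E+VV^\top\succeq0$. Also $2q_A(Z)=\langle Z-A,G\rangle=\langle B,\mathcal H^EB\rangle$. If $V\ne0$ and $F\le\epsilon$, then $q_A(Z)<\epsilon$ and
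$$0<2\gamma\le\lambda_1(G)\le\theta_r\sqrt{2q_A(Z)} .$$
Thus $\theta_r>0$ and $2\gamma<\theta_r\sqrt{2\epsilon}$, which contradicts (7).

Conversely, suppose $2\gamma<\theta_r\sqrt{2\epsilon}$. By Definition 2, perturbation and scaling, there are $E$ and $B$, with $B$ positive definite on $E$, such that
$$\lambda_1(-\mathcal H^EB)=2\gamma,\qquad\langle B,\mathcal H^EB\rangle<2\epsilon .$$
Take $R$ from (S1), and apply Lemma 2 with $h=q_0$ and $\tau$ small. ∎

### A.5 Proof of Theorem 3

By (S1), the condition $\delta_n(\mathcal H)=0$ is equivalent to the following property.

**(M)** If $G=\mathcal HR$ and $R$ is PSD on the range of $G$, then $G\succeq0$.

We also use a simple fact. If $G=\sum_jG_j$ with $G_j\in\mathbb S(E_j)$ and independent $E_j$, then $Gv=0$ forces every $G_jv=0$. So the range of each $G_j$ lies in the range of $G$.

*Proof of (i).* Let $G=\sum_jG_j\neq0$ and $R$ be as in (M). Let $D_j$ be the range of $G_j$, and discard the indices with $D_j=0$. In the space $\bigoplus_j\mathbb S(D_j)$ define the open convex cones
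$$\Omega=\Big\{\sum_jP_j: P_j\succ0\text{ on }D_j\text{ for all }j\Big\},\qquad\Omega'=\{P:\mathcal KP\succ0\text{ on }D_j\text{ for all }j\}.$$

*The cone $\Omega'$ misses the boundary of $\Omega$.* Let $P=\sum_iP_i$ lie on that boundary. Then all $P_i\succeq0$, and $P_jw=0$ for some $j$ and some nonzero $w\in D_j$. Let $y$ minimize the coercive function $\langle yy^\top,\mathcal K(yy^\top)\rangle$ over $\{y\in D_j:w^\top y=1\}$, and put $S=\mathcal K(yy^\top)$.

Then $y^\top Sy>0$, and optimality gives $z^\top Sy=0$ for all $z\in D_j\cap w^\perp$. By Definition 3(b), $S$ is therefore negative semidefinite on $D_j\cap w^\perp$ and on each $E_i$ with $i\ne j$. These subspaces contain the ranges of the $P_i$. Hence
$$y^\top(\mathcal KP)y=\langle S,P\rangle\le0,$$
so $P\notin\Omega'$.

*The two cones meet.* The function $\frac12\langle P,\mathcal KP\rangle-\sum_j\log\det(P_j|_{D_j})$ attains its minimum over $\Omega$ at some $P^0$. There, the compression of $\mathcal KP^0$ to $D_j$ is the inverse of $P^0_j|_{D_j}$. So $P^0\in\Omega'$.

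Since $\Omega'$ is connected, these two facts give $\Omega'\subseteq\Omega$. The matrix $R-\mathcal KG$ lies in $\ker\mathcal H=\mathcal R^\perp$, so its compression to each $E_j$ vanishes. Thus $\mathcal KG$ is PSD on each $D_j$. Then $G+tP^0\in\Omega'\subseteq\Omega$ for all $t>0$, and $G\succeq0$. This proves (M). The statement about $f$ follows from Theorem 1. ∎

For the converse we first determine the range of $\mathcal H$.

**Lemma 3.** Let $\mathcal R\subseteq\mathbb S^n$ be a subspace such that the vectors $a$ with $aa^\top\in\mathcal R$ span $\mathbb R^n$. Suppose that for each $G\in\mathcal R$, some PSD member of $\mathcal R$ has the same range as $G$. Then $\mathcal R=\bigoplus_j\mathbb S(E_j)$ with independent $E_j$.

*Proof.* **Step 1: rank-one minorants.** Let $G\in\mathcal R$ have exactly one negative eigenvalue. We claim that there is $z\ne0$ in the range of $G$ with $zz^\top\in\mathcal R$ and $G\succeq-zz^\top$.

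If $G$ has a positive eigenvalue, take a PSD $P\in\mathcal R$ with the same range. Let $t$ be the least positive eigenvalue of the pencil $(G,P)$ on that range. Then $G-tP$ still has exactly one negative eigenvalue, and its range is strictly smaller. Repeating this step ends at the required matrix $-zz^\top$.

**Step 2: a full block.** For $w\ne0$ with $ww^\top\in\mathcal R$, define the subspace
$$T_w=\{v:wv^\top+vw^\top\in\mathcal R\}.$$
Let $v\in T_w$ be independent of $w$. Then $\mathcal R$ contains a PSD matrix with range $\operatorname{span}(w,v)$. This matrix has the form $\alpha ww^\top+\beta(wv^\top+vw^\top)+\kappa vv^\top$ with $\kappa>0$, so $vv^\top\in\mathcal R$. Hence $\mathbb S(T_w)\subseteq\mathcal R$.

For nonzero $w'\in T_w$ it follows that $T_w\subseteq T_{w'}$. Since also $w\in T_{w'}$, the two subspaces are equal.

Fix $W=T_w$. If $W=\mathbb R^n$ we are done. Otherwise extend a basis of $W$ by vectors $y_1,\dots,y_k$ with $y_iy_i^\top\in\mathcal R$. The lemma is invariant under congruence, so we may assume that the $y_i$ form an orthonormal basis of $W^\perp$.

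**Step 3: the block is isolated.** We claim that a unit vector $z$ with $zz^\top\in\mathcal R$ lies in $W$ if it is close enough to $W$. Suppose instead that such vectors $z_l=w_l+u_l$ have $w_l\in W$, $0\ne u_l\perp W$ and $u_l\to0$. Along a subsequence,
$$(z_lz_l^\top-w_lw_l^\top)/\|u_l\|\to w'u^\top+uw'^\top\in\mathcal R$$
for unit vectors $w'\in W$ and $u\perp W$. This contradicts $T_{w'}=W$.

**Step 4: the block splits off.** Write $G\in\mathcal R$ as $\begin{pmatrix}*&B\\B^\top&C\end{pmatrix}$ relative to $W\oplus W^\perp$. Suppose $B\ne0$, say $By_1\ne0$.

Add to $G$ a large multiple of $\sum_{i\ge2}y_iy_i^\top$. The least eigenvalue of $C$ becomes simple, with a unit eigenvector $y$ close to $y_1$, so $w_0=By\ne0$. Subtract a multiple of $P_{W^\perp}\in\mathcal R$ to make this eigenvalue zero.

For small $\varepsilon>0$, the matrix $C_\varepsilon=C-\varepsilon I$ is invertible and has exactly one negative eigenvalue. Since $\mathbb S(W)\subseteq\mathcal R$,
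$$G_\varepsilon=\begin{pmatrix}BC_\varepsilon^{-1}B^\top&B\\B^\top&C_\varepsilon\end{pmatrix}=\begin{pmatrix}BC_\varepsilon^{-1}\\I\end{pmatrix}C_\varepsilon\begin{pmatrix}BC_\varepsilon^{-1}\\I\end{pmatrix}^{\!\top}\in\mathcal R .$$
This matrix has exactly one negative eigenvalue, and its range meets $W$ only in $0$. Moreover $\varepsilon G_\varepsilon\to-w_0w_0^\top$ as $\varepsilon\to0$.

Step 1 gives $z_\varepsilon\notin W$ with $z_\varepsilon z_\varepsilon^\top\in\mathcal R$ and $G_\varepsilon\succeq-z_\varepsilon z_\varepsilon^\top$. Let $v_\varepsilon$ be the component of $w_0$ orthogonal to $z_\varepsilon$. Then
$$0\le\varepsilon\,v_\varepsilon^\top G_\varepsilon v_\varepsilon=-\|v_\varepsilon\|^4+o(1),$$
so $v_\varepsilon\to0$. Thus $z_\varepsilon/\|z_\varepsilon\|$ approaches $W$ without lying in it, contrary to Step 3.

We conclude that $B=0$, so $\mathcal R=\mathbb S(W)\oplus(\mathcal R\cap\mathbb S(W^\perp))$. The second summand satisfies the hypotheses in $W^\perp$, and induction on $n$ completes the proof. ∎

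*Proof of (ii).* We show that (M) forces $\mathcal H$ to be Lorentzian. It then follows that $\delta_r=\delta_n>0$ and $\theta_r>0$, and Theorem 2(ii) with large $\epsilon$ gives the claim.

Assume (M). Let $G=\mathcal HR$ have range $E$, and write $R_E=B_1-B_2$ with PSD $B_i\in\mathbb S(E)$. By (S1) and (M),
$$G=P_1-P_2,\qquad P_i=\mathcal H^EB_i\in\mathcal R\cap\mathbb S(E),\qquad P_i\succeq0.\tag{9}$$
The kernel of $P_1+P_2$ lies in that of $G$, so $P_1+P_2$ has range $E$. Lemma 3, applied in the span of the vectors $a$ with $aa^\top\in\mathcal R$, gives Definition 3(a).

Suppose (b) fails for $x\in E_j$ and $S=\mathcal K(xx^\top)$. Then some $z\in E_i$ has $z^\top Sz>0$, where either $i\ne j$, or $i=j$ and $z^\top Sx=0$. If $i=j$, put $N=0$. If $i\ne j$, choose

- $\xi$ orthogonal to all $E_l$ with $l\ne j$, such that $\xi^\top x=1$;
- $\zeta$ orthogonal to all $E_l$ with $l\ne i$, such that $\zeta^\top z=1$;

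and put $N=-(z^\top Sx)(\xi\zeta^\top+\zeta\xi^\top)\in\mathcal R^\perp$.

In both cases $z^\top(S+N)x=0$, and $S+N$ is positive definite on the plane $\operatorname{span}(x,z)$. So is $R=S+N-t\mathcal K(zz^\top)$ for small $t>0$. But $\mathcal HR=xx^\top-tzz^\top$ is not PSD, which contradicts (M). ∎

### A.6 Proof of Theorem 4

*Proof.* Write $\mathcal K=\mathcal H^{-1}$.

*Upper bound.* Put $\rho=nL\eta$. If $\rho>\frac12$, Proposition 1 gives $\delta_r\le L/2\le\rho L$. Otherwise define $\mathcal K'Z=\mathcal KZ-\eta\operatorname{tr}(Z)I$. Since $(\operatorname{tr}Z)^2\le nL\langle Z,\mathcal KZ\rangle$, we have $(1-\rho)\mathcal K\preceq\mathcal K'\preceq\mathcal K$.

By the choice of $\eta$, the operator $\mathcal M=\mathcal K'^{-1}$ is Lorentzian. It satisfies $(1-\rho)\mathcal M\preceq\mathcal H\preceq\mathcal M$ and $\|\mathcal M\|\le2L$. Theorem 3(i) and Proposition 1 give $\delta_r(\mathcal H)\le\rho L$.

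*Lower bound.* Let $\eta>0$ be attained at the unit vector $x$, and put $S=\mathcal K(xx^\top)$. Then $x^\top Sx\ge1/L$ and $\eta\le\|S\|_F\le1/\sigma$. In the span of the two leading eigenvectors of $S$, choose a unit vector $z$ with $z^\top Sx=0$. It satisfies $z^\top Sz\ge\eta$.

For $y=\alpha x+\beta z$ in the plane $E=\operatorname{span}(x,z)$, Cauchy–Schwarz gives
$$\|y\|^2\le(L+1/\eta)(\alpha^2/L+\eta\beta^2)\le(L+1/\eta)\,y^\top Sy .$$
Put $t=\sigma/(L+1/\eta)$, so that $\sigma^2\eta/(2L)\le t\le1$. Let $P=xx^\top-tzz^\top$ and $B=(\mathcal KP)_E$. Since $\|\mathcal K(zz^\top)\|_F\le1/\sigma$, the displayed inequality gives $B\succeq0$. Also $\|B\|_F\le\sqrt2/\sigma$, and $\mathcal H^EB=P$ by (S1).

Let $s$ be the sine of the angle between $x$ and $z$. From $z^\top Sx=0$ we get $1/L\le x^\top Sx\le s/\sigma$. A unit vector $v\in E$ orthogonal to $x$ has $-v^\top Pv=ts^2$. Therefore
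$$\delta_r(\mathcal H)\ge\frac{ts^2\sigma}{\sqrt2}\ge\frac{\sigma^5\eta}{2\sqrt2\,L^3}\ge\frac{\sigma^5\eta}{3L^3}.\qquad∎$$

### A.7 Proof of Proposition 2

*Proof.* The Hessian is $\mathcal H_mZ=\frac1m\sum_i(a_i^\top Za_i)a_ia_i^\top$. Almost surely, any $n$ of the $a_i$ are independent. By Theorem 3, it suffices to decide whether $\mathcal H_m$ is Lorentzian.

(i) For $m\le n$, take $E_j=\mathbb Ra_j$. The equation $\mathcal H_mS=a_ja_j^\top$ forces $a_i^\top Sa_i=0$ for $i\ne j$, so $\mathcal H_m$ is Lorentzian.

As $m\to\infty$, $\mathcal H_m$ converges almost surely to $\mathcal H_\infty Z=2Z+\operatorname{tr}(Z)I$. For unit $x$,
$$\mathcal H_\infty^{-1}(xx^\top)=\tfrac12xx^\top-\tfrac1{2(n+2)}I .$$
By Weyl's inequality, every $\mathcal H\succ0$ with $\|\mathcal H^{-1}-\mathcal H_\infty^{-1}\|<\frac1{2(n+2)}$ is Lorentzian. This open set contains $\mathcal H_m$ for all large $m$.

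(ii) Suppose Definition 3(a) holds. Each $a_ia_i^\top$ has rank one, so $a_i$ lies in a single $E_j$. The vectors $a_1,\dots,a_{n+1}$ are minimally dependent, so they lie in the same $E_j$, which must be $\mathbb R^n$. The range is then $\mathbb S^n$, which requires $m\ge n(n+1)/2$. ∎

### A.8 Proof of Proposition 3

*Proof.* Put $a_{ij}=e_i-e_j$. The Hessian is $\mathcal HZ=\sum_{\{i,j\}\in\mathcal N}(a_{ij}^\top Za_{ij})a_{ij}a_{ij}^\top$. For $\lambda=0$ the loss is $q_{A_0}$, where $A_0\succeq0$ is the Gram matrix of the data. Every PSD matrix is such a Gram matrix.

*Complete graphs.* Here the range is $\mathbb S(\mathbf 1^\perp)$. With $J=P_{\mathbf 1^\perp}$, the inverse on the range is given by a formula of [Criscitiello et al., 2025]:
$$\mathcal KG=\tfrac12\big(G-J\operatorname{Diag}(G)J\big).\tag{10}$$
Indeed, $a_{ij}^\top(\mathcal KG)a_{ij}=-G_{ij}$, and $G=-\sum_{i<j}G_{ij}a_{ij}a_{ij}^\top$ when $G\mathbf 1=0$. Thus $\mathcal K(xx^\top)\preceq\frac12xx^\top$ for $x\perp\mathbf 1$, and $\mathcal H$ is Lorentzian.

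The Gram matrix of the matrices $a_{ij}a_{ij}^\top$ is nonnegative with row sums $4+2(n-2)$, so $L=2n$. For $\lambda\ge0$, the loss is minimized at
$$A_0+\lambda\mathcal KC=\big(A_0+\tfrac\lambda2C\big)-\tfrac\lambda2J\operatorname{Diag}(C)J .$$
Theorem 1 with $\delta_r=0$ now gives (ii).

*Block graphs.* Let $E_l$ be spanned by the edge vectors of the $l$-th biconnected component. These subspaces are independent, because spanning trees of the components together form a forest. The range of $\mathcal H$ is $\bigoplus_l\mathbb S(E_l)$, and the equation $\mathcal HS=xx^\top$ with $x\in E_l$ separates over the components. It gives $S_{E_{l'}}=0$ for $l'\ne l$, while (10), applied to the component, gives $S_{E_l}\preceq\frac12xx^\top$. So $\mathcal H$ is Lorentzian, and Theorem 3(i) applies.

*Other graphs.* Some cycle contains two nonadjacent vertices $s,t$. Follow it from $t$ in both directions until the first neighbor of $s$ is reached. This gives a cycle $s,a,p_1,\dots,p_k,b$ with $k\ge1$ in which no $p_i$ is adjacent to $s$.

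Define $u_s=1$, $u_{p_i}=i$, and $u=0$ elsewhere. Summing over the directed edges of this cycle, put
$$G=\sum_{i\to j}\frac{a_{ji}a_{ji}^\top}{u_j-u_i}.$$
The denominators are nonzero. The matrix $G$ lies in the range $\mathcal R$ of $\mathcal H$, and it satisfies $Gu=0$ and $G_{sa}\ne0$.

If $\delta_1(\mathcal H)=0$, the decomposition (9) holds with $E=u^\perp$. Each $P\in\mathcal R$ with $Pu=0$ has $P_{ss}=(Pu)_s=0$, because $u$ vanishes on the neighbors of $s$. If $P$ is PSD, its whole row $s$ therefore vanishes. This contradicts $G_{sa}\ne0$.

Hence $\theta_r\ge\theta_1>0$. Theorem 2(ii) with large $\epsilon$ completes the proof of (i). ∎
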